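\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumitem}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\rset{\mathbb{R}}
\def\PE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\X{\mathcal{X}}
\def\E{\mathcal{E}}
\def\B{\mathcal{B}}
\def\Id{\mathrm{Id}}
\def\eps{\varepsilon}
\def\hS{\widehat{\Sigma}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\vect}{vec}

\begin{document}

\title[Variable selection with an ill-conditioned stationary covariance]{Variable selection in multivariate linear models with an unknown and ill-conditioned stationary covariance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Lasso applied to a multivariate linear model with $n$ observations, after whitening its $q$ responses with an estimated covariance matrix. The sign-consistency theorem of Perrot-Dock\`es, L\'evy-Leduc, Sansonnet and Chiquet for this method requires bounded eigenvalues, a polynomial growth of $q$ and a covariance estimator with rate $(nq)^{-1/2}$. We remove these three requirements for stationary Gaussian errors. For every Toeplitz covariance matrix, the plug-in Lasso on $q-h$ consecutive responses recovers the signs with the same probability as the Lasso that knows the covariance, up to an explicit error in which the condition number enters only through its logarithm. The same holds for all $q$ responses when the covariance is comparable to an autoregressive one of order $q-2h$. This covers long memory and roots close to the unit circle. Both $q$ and the condition number may be exponential in a power of $n$. Our bounds require $nh$ to exceed $q$, and we prove that this threshold is optimal for any procedure, up to logarithmic factors. An iterated version of the method needs no irrepresentable condition and no relation between the sparsity and $n$.
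\end{abstract}

\maketitle

\section{Introduction}

When a whole spectrum or time course is recorded on each of a few individuals, the responses outnumber the observations and neighbouring responses are strongly correlated. Deciding which predictor acts on which response then becomes much easier if the correlation is exploited. The correlation, however, has to be learnt from the same small sample.

The model studied here is
\begin{equation}\label{eq:model}
Y=XB+E,
\end{equation}
where $Y$ is $n\times q$, the deterministic $n\times p$ design $X$ has rank $p\leq n-2$, and the rows of $E$ are independent $\mathcal{N}(0,\Sigma)$ vectors with $\Sigma$ positive definite. All these objects may depend on $n$. The aim is to find the signs, in $\{-1,0,1\}$, of the entries of $B$.

Penalized estimators that use $\Sigma$ go back to \citet{rothman} and \citet{leeliu}. \citet{source}, referred to as PLSC below, analysed the Lasso computed after whitening with an estimator $\hS$, in a regime where $q$ may far exceed $n$. Their main result (Theorem 5; we follow the numbering of the arXiv version) asserts sign-consistency under conditions in the style of \citet{zhaoyu}, together with the following ones: $q$ is polynomial in $n$; the eigenvalues of $X'X/n$ and $\Sigma$ stay away from $0$ and $\infty$; and $\hS$ and $\hS^{-1}$ converge at the rate $(nq)^{-1/2}$. They verify this parametric rate for AR(1) errors with a fixed coefficient. Other selection results with an estimated covariance include \citet{sofer}, \citet{wang} for conditional graphical models, and \citet{chen} for mixed models. For a single response with autocorrelated errors, see \citet{nobari}.

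The eigenvalue bounds exclude the cases where whitening matters most. Under these bounds the least squares estimates already have variances of order $1/n$, so that whitening can only gain a constant factor. Without them the gain can be unbounded, but $\Sigma$ must be estimated in the \emph{relative} error
\begin{equation}\label{eq:eps}
\eps=\|\Sigma^{-1/2}\hS\Sigma^{-1/2}-\Id\|,
\end{equation}
where $\|\cdot\|$ is the operator norm. The literature on Toeplitz matrices is mostly concerned with absolute errors. \citet{cai} and \citet{klockmann} treat smooth spectral densities, and \citet{ing} estimate the inverse for a class of long memory processes. \citet{eldar} show that polylogarithmically many observations make $\|\hS-\Sigma\|/\|\Sigma\|$ small for any Toeplitz matrix. This controls \eqref{eq:eps} only when $n$ exceeds $\kappa^2$, where $\kappa$ is the condition number of $\Sigma$, and they list the relative error among their open questions. We know of no selection result that covers nonparametric, badly conditioned stationary errors with $q\gg n$.

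We obtain such a result in Theorem~\ref{th:main}, where $\kappa$ enters through $\log\kappa$. It does more than give sufficient conditions: it compares the probabilities of success with estimated and with known covariance, for every $X$, $B$ and penalty level. Theorem~\ref{th:lower} shows that the restriction left in Theorem~\ref{th:main} cannot be avoided by any method. We also correct the range of penalties given by PLSC (Remark~\ref{rem:counter}).

The estimators are the following. For a positive definite matrix $V$, consider the strictly convex criterion
\begin{equation}\label{eq:lasso}
A\in\rset^{p\times q}\ \longmapsto\ \tr\big[(Y-XA)V^{-1}(Y-XA)'\big]+\lambda\|\vect(A)\|_1 ,\qquad \lambda>0.
\end{equation}
Its vectorized minimizer estimates $\B=\vect(B)$. We write it $\widehat\B$ when $V=\Sigma$ (the oracle Lasso) and $\widetilde\B$ when $V=\hS$ (the plug-in Lasso). These are the two estimators of PLSC. Their probabilities of success are
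$$
\widehat P=\PP\big(\sign(\widehat\B)=\sign(\B)\big),\qquad
\widetilde P=\PP\big(\sign(\widetilde\B)=\sign(\B)\big).
$$

Section~\ref{sec:theo} states the results, first for a known $\Sigma$, then for a general estimator $\hS$, and finally for stationary errors. They are proved in Section~\ref{sec:proofs}, with the help of three lemmas gathered in Section~\ref{sec:lemmas}.

\section{Theoretical results}\label{sec:theo}

Throughout, $\|\cdot\|_F$ is the Frobenius norm and $\preceq$ is the order on symmetric matrices. Unless otherwise stated, $C$ is an absolute constant that may change from line to line.

\subsection{Case where $\Sigma$ is known}\label{subsec:known}

Let $J$ be the support of $\B$, assumed nonempty, and set
$$
s=|J|,\qquad z=\sign(\B_J),\qquad \Gamma=\Sigma^{-1}\otimes X'X,\qquad
D=\frac\lambda2\,\big(z'\Gamma_{J,J}^{-1}z\big)^{1/2},
$$
where $\Gamma_{J,J}^{-1}$ is the inverse of the block $\Gamma_{J,J}$. The following benchmark is standard, see \citet{wainwright}.

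\begin{prop}\label{prop:known}
Suppose that, for constants $M_1,M_2>0$ and $\eta\in(0,1]$,
\begin{itemize}[leftmargin=3.5em]
\item[\rm(A1)] $\max_j\Gamma_{j,j}\leq nM_1$,
\item[\rm(A2)] $\lambda_{\min}(\Gamma_{J,J})\geq nM_2$,
\item[\rm(IC)] $\|\Gamma_{J^c,J}\Gamma_{J,J}^{-1}z\|_\infty\leq1-\eta$,
\item[\rm(L$'$)] $\lambda/\sqrt n\to\infty$, $\ \lambda\geq3\eta^{-1}\sqrt{M_1n\log(pq)}$, and
$$\min_{j\in J}|\B_j|\geq\frac\lambda2\Big(\|\Gamma_{J,J}^{-1}z\|_\infty+\frac1{nM_2}\Big).$$
\end{itemize}
Then $\widehat P\to1$ as $n\to\infty$.
\end{prop}

\begin{remark}\label{rem:counter}
Conditions (A1), (A2) and (IC) are those of PLSC. In place of (L$'$) they assume that, for some $c_1,c_2>0$ with $c_1+c_2<1/2$,
\begin{equation}\label{eq:PLSC}
s=O(q^{c_1}),\qquad \min_{j\in J}|\B_j|\geq M_3q^{-c_2},\qquad \sqrt n\ll\lambda\ll nq^{-c_1-c_2}.
\end{equation}
This forces $s=o(\sqrt n)$ and $\log q=O(\log n)$. It implies the last part of (L$'$), because $\|\Gamma_{J,J}^{-1}z\|_\infty\leq\sqrt s/(nM_2)$.

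A lower bound on $\lambda$ of order $\sqrt{n\log(pq)}$ is missing from their Theorems 1 and 5, whose proofs bound the probability of a union by a supremum. It cannot be omitted. Take $p=1$, $X=(1,\dots,1)'$, $q=n$, $\hS=\Sigma=\Id$, $B=(1,0,\dots,0)$, $c_1=c_2=1/10$ and $\lambda=\sqrt{n\log n}$. All their assumptions hold, but the Lasso is soft thresholding and $\widehat P\leq(1-n^{-1/8+o(1)})^{n-1}\to0$. In all comparisons below, the lower bound on $\lambda$ from (L$'$) is added to their statements.
\end{remark}

\subsection{Case where $\Sigma$ is unknown}

Let $\hS$ be a positive definite estimator with relative error $\eps$. We shall use the condition
\begin{itemize}[leftmargin=3.5em]
\item[(I)] $\hS$ is independent of $X'E$.
\end{itemize}
Since the errors are Gaussian, (I) holds whenever $\hS$ is computed from the least squares residuals.

\begin{theo}\label{th:plug}
Let $\ell=\log(npq)$.
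\begin{enumerate}[label=\rm(\roman*)]
\item Under {\rm(I)}, for all $X$, $B$, $\Sigma$ and $\lambda$,
$$|\widetilde P-\widehat P|\leq C\sqrt\ell\,(D+\sqrt\ell)\,\PE[\min(\eps,1)]+1/n.$$
\item Under {\rm(I), (A1), (A2), (IC)} and {\rm(L$'$)}, if $\sqrt s\,\eps=o_P(1)$, then $\widetilde P\to1$.
\item Without {\rm(I)}, if $\eps\,(D+\sqrt{pq})\sqrt{\log(2pq)}=o_P(1)$, then $\widetilde P-\widehat P\to0$.
\end{enumerate}
\end{theo}

\begin{remark}
Part (iii) and Proposition~\ref{prop:known} contain Theorem 5 of PLSC. Indeed, $p$ is fixed in their framework, their assumptions give $\eps=O_P((nq)^{-1/2})$, and \eqref{eq:PLSC} gives $D=o(\sqrt n)$.

Part (ii) replaces the rate $(nq)^{-1/2}$ by $o(s^{-1/2})$, and this cannot be relaxed to $O(s^{-1/2})$. To see it, take $p=1$, $X=(1,\dots,1)'$, $\Sigma=\Id$, $s\geq16$, $j\notin J$ and $\hS^{-1}=\Id+2(e_jz'+ze_j')/s$. Here $(e_j)$ is the canonical basis and $z$ is padded with zeros. The optimality condition at $j$ requires a centered Gaussian variable to lie in $[-3\lambda/2,-\lambda/2]$, so that $\widetilde P\leq1/2$.
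\end{remark}

Both (IC) and the factor $\sqrt s$ disappear if the Lasso is iterated as in the multi-stage scheme of \citet{zhang}. Fix $\vartheta>0$ and let $J_0=\emptyset$. At stage $t\geq1$, let $\B^{(t)}$ minimize \eqref{eq:lasso} with $V=\hS$ and with the coordinates in $J_{t-1}$ left out of the penalty, and put $J_t=\{j:|\B^{(t)}_j|>\vartheta\}$. Let $\B^*$ be the output of stage $\lceil\log(pq)\rceil+2$.

\begin{prop}\label{prop:multi}
Suppose that {\rm(I)} and {\rm(A1)} hold, and that
\begin{itemize}[leftmargin=3.5em]
\item[\rm(RE)] $u'\Gamma u\geq nM_2\|u\|_2^2$ whenever $\|u\|_1\leq4\sqrt s\,\|u\|_2$,
\item[\rm(L$''$)] $\lambda/\sqrt n\to\infty$, $\ \lambda\geq16\sqrt{M_1n\log(pq)}$, and $\ 3\lambda/(nM_2)\leq\vartheta\leq\min_{j\in J}|\B_j|/3$.
\end{itemize}
If $\PP(\eps>1/2)\to0$, then $\PP(\sign(\B^*)=\sign(\B))\to1$.
\end{prop}

The restricted eigenvalue condition (RE) holds for every $s$ under the eigenvalue bounds of PLSC. Condition (L$''$) allows coefficients of order $\sqrt{\log(pq)/n}$ when $pq\to\infty$. This order is already needed for independent errors of known variance \citep{butucea}.

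\subsection{The stationary case}

From now on $\Sigma$ is an arbitrary positive definite Toeplitz matrix, with condition number $\kappa$.

\subsubsection{Estimation of $\Sigma$}

Fix an integer $1\leq h\leq q/2$ and put $m=q-h$. For $0\leq t\leq h$, let $R_t$ be the $m\times q$ matrix that extracts the coordinates $t+1,\dots,t+m$. For a Toeplitz matrix $T$, the block $T_m=R_tTR_t'$ does not depend on $t$.

Multiply $Y$ on the left by a matrix whose rows form an orthonormal basis of $\mathrm{Im}(X)^\perp$. This gives $n-p$ independent $\mathcal N(0,\Sigma)$ vectors, independent of $X'E$. Let $S_1$ and $S_2$ be the empirical second moment matrices of two disjoint groups of $\nu=\lfloor(n-p)/2\rfloor$ of them. Define
\begin{gather}
\hS_m=\frac1{h+1}\sum_{t=0}^hR_tS_1R_t',\qquad
Q=\big(R_0'\hS_m^{-1}R_0+R_h'\hS_m^{-1}R_h\big)^{-1},\label{eq:step1}\\
\hS=\mathop{\rm Argmin}_{T\text{ symmetric Toeplitz}}\ \|Q^{-1/2}(S_2-T)Q^{-1/2}\|_F .\label{eq:step2}
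\end{gather}
The symbol $\hS_m$ always denotes the matrix in \eqref{eq:step1}, and not a block of $\hS$. If $\hS_m$ or $\hS$ is not positive definite, it is replaced by the identity. Both estimators satisfy (I) and are computed by solving linear systems. The average in \eqref{eq:step1} is known as spatial smoothing \citep{shan}, and \eqref{eq:step2} is a weighted least squares step of the kind introduced by \citet{anderson}. What is specific here is the weight $Q$ and the analysis for $n\ll q$.

Call $M$ an \emph{AR($k$) matrix} if it is the covariance matrix of $q$ consecutive values of the stationary solution of $\sum_{j=0}^k\phi_jE_{t-j}=\zeta_t$. Here $(\zeta_t)$ is a standard white noise, and the real polynomial $\sum_j\phi_jw^j$, of degree at most $k$, has no zero in the closed unit disc. Set
$$
K_k(\Sigma)=\inf\{K:\ M\preceq\Sigma\preceq KM\text{ for some AR($k$) matrix }M\}.
$$
This quantity is nonincreasing in $k$, and $1\leq K_k(\Sigma)\leq K_0(\Sigma)=\kappa$.

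\subsubsection{Sign-consistency}

We consider two settings.
\begin{itemize}[leftmargin=3.5em]
\item[(S1)] Selection is performed on a given block of $m$ consecutive responses, whitened with $\hS_m$. The quantities $\Gamma$, $\B$, $s$, $D$, $\eps$, $\widehat P$, $\widetilde P$ and the assumptions refer to Model \eqref{eq:model} restricted to this block, whose covariance matrix is $\Sigma_m$. We put $K=1$.
\item[(S2)] Selection is performed on all $q$ responses, whitened with $\hS$. We put $K=K_{q-2h}(\Sigma)$.
\end{itemize}
The first and last blocks cover all the responses, so that two applications of (S1) estimate the whole of $\sign(B)$. In both settings, let
$$
L=\log(npq\kappa),\qquad \rho^2=\frac{L\,(q/h+L)}{n-p}.
$$
Our main result is the following.

\begin{theo}\label{th:main}
Let $\Sigma$ be any positive definite Toeplitz matrix. In each of the settings {\rm(S1)} and {\rm(S2)}:
\begin{enumerate}[label=\rm(\roman*)]
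\item For all $X$, $B$ and $\lambda$,
$$|\widetilde P-\widehat P|\leq CK\rho\,\sqrt L\,(D+\sqrt L).$$
\item Under {\rm(A1), (A2), (IC)} and {\rm(L$'$)}, if $sK^2L\rho^2\to0$, then $\widetilde P\to1$.
\item Under {\rm(A1), (RE)} and {\rm(L$''$)}, if $K^2L\rho^2\to0$, then $\PP(\sign(\B^*)=\sign(\B))\to1$.
\end{enumerate}
\end{theo}

\begin{remark}
Take $h=\lfloor q/4\rfloor$, with $q\geq4$. The conditions in (ii) and (iii) become
$$
sK^2L^3=o(n-p)\qquad\text{and}\qquad K^2L^3=o(n-p).
$$
For bounded $K$ and $p\leq n/2$, part (iii) thus allows $q$ and $\kappa$ of size $\exp(o(n^{1/3}))$, and so does part (ii) for bounded $s$. In the regime of PLSC one has $K\leq\kappa=O(1)$, $L=O(\log n)$ and $s=o(\sqrt n)$, so both conditions hold. Their conclusion is therefore true for all Toeplitz matrices in that regime, with no assumption on the rate of a covariance estimator. Finally, under (A2) and for $\lambda=O(\sqrt{nL})$, the bound in (i) is $O(KL^2\sqrt{s/(n-p)})$. When it tends to zero, the plug-in Lasso is sign-consistent if and only if the oracle Lasso is.
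\end{remark}

Theorem~\ref{th:main} rests on the next proposition.

\begin{prop}\label{prop:cov}
In each of the settings {\rm(S1)} and {\rm(S2)}, $\ \PE[\min(\eps,1)]\leq C(K\rho+LK^2\rho^2)$.
\end{prop}

The factor $K$ in (S2) is bounded for the usual ill-conditioned models. Recall that a spectral density $f$ is \emph{doubling} if $\int_{2I}f\leq c\int_If$ for some $c$ and all intervals $I$, where $2I$ is the concentric interval of double length. Stationary ARFIMA densities are doubling, even with moving average roots on the unit circle.

\begin{prop}\label{prop:examples}
\begin{enumerate}[label=\rm(\roman*)]
\item If the errors have spectral density $gf$, where $f$ is the density of an AR($k$) process, then $K_k(\Sigma)\leq\sup g/\inf g$, however close the roots are to the unit circle.
\item If the errors have a fixed doubling spectral density, then $K_{\lfloor q/2\rfloor}(\Sigma)=O(1)$ and $\log\kappa=O(\log q)$ as $q\to\infty$.
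\end{enumerate}
\end{prop}

\begin{remark}
Let $p$ be fixed, $X'X=n\Id$, $q=n^2$ and $s=o(n/\log^3n)$. Let the errors be AR(1) with unit innovations and coefficient $1-1/n$. Suppose that the nonzero entries of $B$ avoid the first and last columns and are at least three columns apart within each row. As $\Sigma^{-1}$ is tridiagonal, (A1), (A2) and (IC) hold with $M_1=2$, $M_2=1$ and $\eta=1/2$. Theorem~\ref{th:main}(ii) then recovers coefficients of order $\sqrt{\log n/n}$. The unwhitened Lasso thresholds least squares estimates whose variance is at least $1/2$, so it fails for all coefficients that tend to zero.
\end{remark}

\subsubsection{A lower bound for all procedures}

\begin{theo}\label{th:lower}
Let $p=1$, $X=(1,\dots,1)'$, $N\geq2$ and $k=q-N$, and suppose that $q\to\infty$ with $nN\log q=o(q)$. For large $q$, there is a set $\mathcal M$ of AR($k$) matrices with condition numbers at most $Cq^{11}$ such that the following holds for $\B=\pm a\,e_{k+1}$ and any $0<a\leq q$.
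\begin{enumerate}[label=\rm(\roman*)]
\item For all $\Sigma\in\mathcal M$ and $k+2\leq m\leq q$, the model restricted to the first $m$ responses satisfies {\rm(A1), (A2)} and {\rm(IC)} with $M_1=3$, $M_2=1$ and $\eta=1/5$. Hence the oracle Lasso with $\lambda=26\sqrt{n\log q}$ has $\widehat P\to1$, uniformly over $\mathcal M$, as soon as $a\geq26\sqrt{\log q/n}$.
\item Any estimator $\widehat\sigma$ computed from the whole of $Y$, with $a$ and $\mathcal M$ known, satisfies
$$\inf_{\Sigma\in\mathcal M,\ \B=\pm ae_{k+1}}\PP\big(\widehat\sigma=\sign(\B)\big)\leq\frac12+o(1).$$
\end{enumerate}
\end{theo}

\begin{remark}
Let $p$, $s$ and $K$ be bounded, $\kappa$ be polynomial in $q$, and $\log^3q\ll n\leq q$. By Theorem~\ref{th:main}(ii), the conditions that suffice when $\Sigma$ is known still suffice when it is unknown, provided that $nh\gg q\log^2q$. By Theorem~\ref{th:lower}, this is false for every procedure when $nh\ll q/\log q$: take $N=h+2$ for (S1) and $N=2h$ for (S2). The threshold is therefore $nh\approx q$, up to logarithmic factors which we have not determined. The choice $N=2$ also shows that $K$ cannot be deleted from the bounds in (S2).
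\end{remark}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:known} and Theorem~\ref{th:plug}]
Let $\X=\Sigma^{-1/2}\otimes X$, so that $\Gamma=\X'\X$, and write $\X_j$ and $\X_J$ for its columns. Let $P_X$ be the orthogonal projection onto $\mathrm{Im}(X)$ and $\E=\vect(P_XE\Sigma^{-1/2})$. Then $\E$ is a standard Gaussian vector of the $pq$-dimensional space $\mathrm{Im}(\X)$, and it is a function of $X'E$. Up to a term that does not depend on $b=\vect(A)$, the plug-in criterion equals
\begin{equation}\label{eq:crit}
\big(\E-\X(b-\B)\big)'H\big(\E-\X(b-\B)\big)+\lambda\|b\|_1,\qquad H=(\Sigma^{1/2}\hS^{-1}\Sigma^{1/2})\otimes\Id .
\end{equation}
The oracle criterion corresponds to $H=\Id$. On the event $\{\eps\leq1/2\}$,
\begin{equation}\label{eq:H}
\tfrac23\,\Id\preceq H\preceq2\,\Id,\qquad\|H-\Id\|\leq2\eps.
\end{equation}

Let $u\in\rset^J$ solve $\X_J'H(\E-\X_Ju)=\lambda z/2$, and put $r=H(\E-\X_Ju)$. By the optimality conditions, the minimizer of \eqref{eq:crit} has the signs of $\B$ if and only if
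\begin{equation}\label{eq:kkt}
z_j(\B_j+u_j)>0\quad(j\in J),\qquad|\X_j'r|\leq\lambda/2\quad(j\notin J).
\end{equation}
Let $\Pi$ be the orthogonal projection onto $\mathrm{Im}(\X_J)^\perp$. For $H=\Id$, the vectors $u$ and $r$ are
$$
u^0=\Gamma_{J,J}^{-1}(\X_J'\E-\lambda z/2),\qquad r^0=\Pi\E+d,\qquad\text{where }d=\tfrac\lambda2\X_J\Gamma_{J,J}^{-1}z,\quad\|d\|_2=D.
$$
Since $\X_J'r=\X_J'r^0$, we have $\X_J(u-u^0)=F_1r^0$ and $r-r^0=F_2r^0$, with
$$
F_1=\X_J(\X_J'H\X_J)^{-1}\X_J'(H-\Id),\qquad F_2=H-\Id-HF_1 .
$$
By \eqref{eq:H}, $\|F_1\|\leq3\eps$ and $\|F_2\|\leq8\eps$.

Define $\sigma_j>0$ and unit vectors $a_j\in\mathrm{Im}(\X)$ by $\sigma_ja_j=\X_J\Gamma_{J,J}^{-1}e_j$ for $j\in J$, and $\sigma_ja_j=\Pi\X_j$ for $j\notin J$. Using $\Pi(r-r^0)=r-r^0$, we get
\begin{align*}
u_j&=\sigma_ja_j'(\E+F_1r^0)-\tfrac\lambda2(\Gamma_{J,J}^{-1}z)_j&&(j\in J),\\
\X_j'r&=\sigma_ja_j'(\E+F_2r^0)+\tfrac\lambda2\Gamma_{j,J}\Gamma_{J,J}^{-1}z&&(j\notin J).
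\end{align*}
Thus, on $\{\eps\leq1/2\}$, \eqref{eq:kkt} is a system of at most $2pq$ inequalities, some of them strict, of the form
\begin{equation}\label{eq:system}
\alpha_i'\E+w_i'(\Pi\E+d)\leq t_i,\qquad\|w_i\|_2\leq8\eps .
\end{equation}
Each $\alpha_i$ is one of the deterministic vectors $\pm a_j$. Each $w_i$ is a function of $\hS$, and is zero for the oracle. The thresholds $t_i$ are the numbers
$$
\frac{|\B_j|-\frac\lambda2z_j(\Gamma_{J,J}^{-1}z)_j}{\sigma_j}\quad(j\in J),\qquad
\frac{\lambda\,(1\pm\Gamma_{j,J}\Gamma_{J,J}^{-1}z)}{2\sigma_j}\quad(j\notin J).
$$
If $\max_i|w_i'(\Pi\E+d)|\leq\Delta$ and exactly one of the two estimators succeeds, then $|\max_i(\alpha_i'\E-t_i)|\leq\Delta$. Nazarov's inequality \citep[Theorem 2]{cck} says that the maximum of $N$ jointly Gaussian variables with unit variances and arbitrary means has a density bounded by $\sqrt{2\log N}+2$. Hence, for deterministic $\Delta$,
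\begin{equation}\label{eq:nazarov}
\PP\Big(\big|\max_i(\alpha_i'\E-t_i)\big|\leq\Delta\Big)\leq2\Delta\big(\sqrt{2\log(2pq)}+2\big).
\end{equation}

(i) Condition on $\hS$, which by (I) does not change the law of $\E$. If $\eps\leq1/2$, then $\max_i|w_i'\Pi\E|\leq24\eps\sqrt\ell$ except with probability $4pq\,e^{-9\ell/2}\leq1/n$, and we apply \eqref{eq:nazarov} with $\Delta=8\eps(D+3\sqrt\ell)$. If $\eps>1/2$, the conditional probabilities of success differ by at most $1\leq2\min(\eps,1)$. Taking expectations proves (i).

(ii) Put $t=\lambda\eta/(2\sqrt{nM_1})$. We have $\sigma_j^2\leq1/(nM_2)$ on $J$, $\sigma_j^2\leq nM_1$ outside $J$, and $M_2\leq M_1$. So (IC) and (L$'$) give $t_i\geq t$ for all $i$. Moreover $D\leq\lambda\sqrt s/(2\sqrt{nM_2})=O(t\sqrt s)$, whence $\eps D=o_P(t)$. By \eqref{eq:system}, with probability tending to one, the conditional probability of failure given $\hS$ is at most
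$$
2pq\exp\Big(-\frac{(t-8\eps D)^2}{2(1+8\eps)^2}\Big)=2pq\exp\Big(-\frac{t^2}2(1-o_P(1))\Big).
$$
This tends to zero in probability, since $\log(pq)\leq4t^2/9$ and $t\to\infty$. Bounded convergence gives (ii). The case $\hS=\Sigma$ is Proposition~\ref{prop:known}, with the explicit bound $1-\widehat P\leq2pq\,e^{-t^2/2}$.

(iii) On $\{\eps\leq1/2\}$, the perturbations in \eqref{eq:system} are at most $8\eps(D+\|\E\|_2)$, and $\|\E\|_2=O_P(\sqrt{pq})$. With probability tending to one, they are therefore bounded by a deterministic $\Delta=o(1/\sqrt{\log(2pq)})$. We conclude by \eqref{eq:nazarov}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:multi}]
We adapt the contraction argument of \citet{zhang}. Condition on $\hS$, with $\eps\leq1/2$. Let $b^0$ minimize the quadratic part of \eqref{eq:crit} among the vectors supported by $J$, and let $g=\X'H(\E-\X(b^0-\B))$, so that $g_J=0$. Then $g=\X'H^{1/2}\widetilde\Pi H^{1/2}\E$ for an orthogonal projection $\widetilde\Pi$, and $b^0_J-\B_J=(\X_J'H\X_J)^{-1}\X_J'H\E$. By \eqref{eq:H}, (A1) and (RE), the entries of these two centered Gaussian vectors have variances at most $4nM_1$ and $3/(nM_2)$, respectively. By (L$''$) and $M_2\leq M_1$, we thus have
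$$
\|g\|_\infty\leq\lambda/4\qquad\text{and}\qquad\|b^0-\B\|_\infty\leq\vartheta,
$$
except with probability $2pq\exp(-\lambda^2/(128nM_1))=o(1)$. On this event, $\sign(b^0)=\sign(\B)$ and $|b_j^0|\geq2\vartheta$ on $J$.

Let $d_t=|J_t\triangle J|$, so that $d_0=s$. Suppose that $d_{t-1}\leq s$, and put $u=\B^{(t)}-b^0$. Comparing the values of the criterion of stage $t$ at $\B^{(t)}$ and $b^0$ gives
$$
\tfrac23u'\Gamma u+\tfrac\lambda2\|u_{(J\cup J_{t-1})^c}\|_1\leq\lambda\|u_{J\triangle J_{t-1}}\|_1\leq\lambda\sqrt{d_{t-1}}\,\|u\|_2 .
$$
As $|J\cup J_{t-1}|\leq2s$, we obtain $\|u\|_1\leq(2+\sqrt2)\sqrt s\|u\|_2$. Condition (RE) then yields $\|u\|_2\leq3\lambda\sqrt{d_{t-1}}/(2nM_2)\leq\vartheta\sqrt{d_{t-1}}/2$. Every $j\in J_t\triangle J$ has $|u_j|\geq\vartheta$, so $d_t\leq d_{t-1}/4$. At the last stage $d_{t-1}=0$, and therefore $\B^*=b^0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
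The bound in (i) is trivial if $K\rho L\geq1$. Otherwise Proposition~\ref{prop:cov} gives $\PE[\min(\eps,1)]\leq CK\rho$, and Theorem~\ref{th:plug}(i) applies, with $\ell\leq L$ and $1/n\leq\rho$. Under the condition of (ii), Proposition~\ref{prop:cov} gives $\sqrt s\,\eps=o_P(1)$, and we use Theorem~\ref{th:plug}(ii). Under the condition of (iii), it gives $\eps=o_P(1)$, and we use Proposition~\ref{prop:multi}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cov}]
Put $v=q/h+L$ and $\bar S_i=\Sigma^{-1/2}S_i\Sigma^{-1/2}$. An estimator that is not positive definite has relative error at least $1$, so replacing it by the identity does not increase $\min(\eps,1)$.

\emph{Setting} (S1). Let $\Lambda_\Sigma$ be the map of Lemma~\ref{lem:window}. Then $\Sigma_m^{-1/2}\hS_m\Sigma_m^{-1/2}-\Id=\Lambda_\Sigma(\bar S_1-\Id)$. By Lemmas~\ref{lem:conc} and~\ref{lem:window}, the norm $\eps_1$ of this matrix satisfies
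\begin{equation}\label{eq:eps1}
\PE\,\eps_1\leq C\big(\sqrt{vL/\nu}+vL^2/\nu\big)\leq C(\rho+L\rho^2).
\end{equation}

\emph{Setting} (S2). Choose an AR($q-2h$) matrix $M$ with $M\preceq\Sigma\preceq2KM$. Its condition number is at most $2\kappa^2$. For a positive definite Toeplitz matrix $T$, put $W(T)=R_0'T_m^{-1}R_0+R_h'T_m^{-1}R_h$. Since $T^{1/2}W(T)T^{1/2}$ is a sum of two orthogonal projections, $W(\Sigma)\preceq2\Sigma^{-1}$. By Lemma~\ref{lem:AR}, $W(\Sigma)\succeq W(M)/(2K)\succeq M^{-1}/(2K)$. On the event $\{\eps_1\leq1/2\}$ we have $\frac23W(\Sigma)\preceq Q^{-1}\preceq2W(\Sigma)$, and so
\begin{equation}\label{eq:Q}
M\preceq\Sigma\preceq4Q,\qquad Q\preceq3KM .
\end{equation}

Work on this event, conditionally on $S_1$. Let $T_1,\dots,T_q$ be a basis of the symmetric Toeplitz matrices such that the $Q^{-1/2}T_lQ^{-1/2}$ are orthonormal. Put
$$
A_l=M^{-1/2}T_lM^{-1/2},\qquad F_l=\Sigma^{1/2}Q^{-1}T_lQ^{-1}\Sigma^{1/2}.
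$$
Since \eqref{eq:step2} is a linear projection that fixes $\Sigma$,
$$
M^{-1/2}(\hS-\Sigma)M^{-1/2}=\Lambda(\bar S_2-\Id),\qquad\text{where }\Lambda(S)=\sum_lA_l\tr(F_lS).
$$
As $M\preceq\Sigma$, the norm of this matrix is at least $\eps$. It remains to bound the parameter $\omega(\Lambda)$ of Lemma~\ref{lem:conc}.

By \eqref{eq:Q}, for all $c\in\rset^q$,
\begin{equation}\label{eq:gram}
\Big\|\sum_lc_lA_l\Big\|_F\leq3K\|c\|_2,\qquad\Big\|\sum_lc_lF_l\Big\|_F\leq4\|c\|_2 .
\end{equation}
Take for $c$ a standard Gaussian vector. By the first inequality, the covariance of $\sum_lc_lA_l$ is at most $9K^2$ times that of the matrix $A$ of Lemma~\ref{lem:AR}. By \eqref{eq:compare} and that lemma, $\|\sum_lA_l^2\|\leq CK^2v$. Next, $F_l=OA_lO'$ with $O=\Sigma^{1/2}Q^{-1}M^{1/2}$, and $\|O\|\leq4$ by \eqref{eq:Q}. So $\|\sum_lF_l^2\|\leq CK^2v$ as well. Finally $\Lambda_{ab}=\sum_l(F_l)_{a,b}A_l$. The second inequality in \eqref{eq:gram} gives
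$$
\sum_{a,b}\Lambda_{ab}^2=\sum_{l,j}\tr(F_lF_j)A_lA_j\preceq16\sum_lA_l^2,
$$
and writing a sum of products as a block row times a block column gives
$$
\|\boldsymbol\Lambda\|=\Big\|\sum_l(F_l\otimes\Id)(\Id\otimes A_l)\Big\|\leq\Big\|\sum_lF_l^2\Big\|^{1/2}\Big\|\sum_lA_l^2\Big\|^{1/2}.
$$
Hence $\omega(\Lambda)\leq CK^2v$. By Lemma~\ref{lem:conc}, $\PE[\min(\eps,1)\mid S_1]\leq C(K\rho+LK^2\rho^2)$ on $\{\eps_1\leq1/2\}$. The complementary event has probability at most $2\PE\,\eps_1$, which is bounded in \eqref{eq:eps1}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
If $\Sigma$ has spectral density $f$, then $x'\Sigma x$ is proportional to $\int|\sum_jx_je^{\mathrm ij\theta}|^2f(\theta)\,d\theta$. Part (i) follows at once.

In the proof of (ii), constants depend on $f$ only, and $\asymp$ means equality up to such constants. Let $f_q(\theta)=q\int_{\theta-1/q}^{\theta+1/q}f$. By \citet[Theorem 3.1]{mt}, for a doubling $f$ one has $\int T^2f\asymp\int T^2f_q$, uniformly in $q$ and in the real trigonometric polynomials $T$ of degree at most $q$. Taking real and imaginary parts, we see that $\Sigma$ is comparable to the Toeplitz matrix of $f_q$. Repeated doubling gives, for some $a>0$,
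\begin{equation}\label{eq:growth}
f_q(\theta_1)\leq C(1+q|\theta_1-\theta_2|)^af_q(\theta_2).
\end{equation}
In particular $\kappa\leq Cq^a$.

Fix an integer $c>(a+1)/2$ and put $b=\lfloor q/(2c)\rfloor+1$. Let $\mathcal J$ be the Jackson kernel, that is, the probability density on $[-\pi,\pi]$ proportional to $(\sin(b\theta/2)/\sin(\theta/2))^{2c}$. It is an even trigonometric polynomial of degree at most $q/2$, and $\mathcal J(\theta)\leq Cq(1+q|\theta|)^{-2c}$. Thus $\int\mathcal J(\theta)(1+q|\theta|)^ad\theta\leq C$. By \eqref{eq:growth}, and Jensen's inequality for the lower bound, $\mathcal J*(1/f_q)\asymp1/f_q$. By the Fej\'er--Riesz theorem, $\mathcal J*(1/f_q)=|\phi(e^{\mathrm i\theta})|^2$ for a real polynomial $\phi$ of degree at most $q/2$ with no zero in the closed unit disc. So $\Sigma$ is comparable to the autoregressive matrix with density $|\phi|^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
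\emph{Construction.} We use one step of the Levinson--Szeg\H{o} recursion, with a partial autocorrelation of modulus close to one. Let
$$\delta=q^{-3},\qquad\tau=q^{-10},\qquad\alpha=\sqrt{1-\tau},\qquad\mathcal H=\{N+1,\dots,\lfloor k/2\rfloor-N-1\}.$$
For $g\in\rset^{\mathcal H}$ with $\|g\|_1\leq q$, define
$$
\psi^g(w)=\Big(1+\frac w2\Big)\Big(1+\delta\sum_{l\in\mathcal H}g_lw^l\Big),\qquad
\phi^g(w)=\psi^g(w)+\alpha w^k\psi^g(1/w).
$$
The polynomial $\psi^g$ has no zero in the closed unit disc. So $\Theta(w)=w^k\psi^g(1/w)/\psi^g(w)$ is analytic there, with modulus one on the circle. Hence $\phi^g=\psi^g(1+\alpha\Theta)$ has no zero in the closed disc either. Let $\Sigma^g$ be its AR($k$) matrix, and let $\mathcal M$ be the set of all the $\Sigma^g$.

On the circle, the expansion of the Poisson kernel reads
$$
\frac{\tau}{|\phi^g|^2}=\frac1{|\psi^g|^2}\Big(1+2\,\mathrm{Re}\sum_{j\geq1}(-\alpha\Theta)^j\Big).
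$$
The function $\Theta^j/|\psi^g|^2=w^k\Theta^{j-1}/(\psi^g)^2$ only contains frequencies at least $k$. Therefore the leading $k\times k$ block of $\Sigma^g$ is $V^g/\tau$, where $V^g$ is the Toeplitz matrix of the Fourier coefficients of $|\psi^g|^{-2}$. Since $|\psi^g/\psi^0|=1+O(q^{-2})$ and $1/2\leq|\psi^0|\leq3/2$, the eigenvalues of $V^g$ lie between two positive constants, and
\begin{equation}\label{eq:Vg}
\|(V^0)^{-1/2}V^g(V^0)^{-1/2}-\Id\|\leq Cq^{-2}.
\end{equation}

(i) Write $\phi_j$ for the coefficients of $\phi^g$, extended by zero, and $f_t=\sum_{j=0}^k\phi_je_{t-j}$. The innovations after time $k$ are independent of the first $k$ values, so
\begin{equation}\label{eq:prec}
(\Sigma^g_m)^{-1}=\begin{pmatrix}\tau(V^g)^{-1}&0\\0&0\end{pmatrix}+\sum_{t=k+1}^mf_tf_t' .
\end{equation}
We have $\phi^0(w)=1+w/2+\alpha w^{k-1}/2+\alpha w^k$. The coefficients of $\phi^g-\phi^0$ vanish outside $[N+1,k-N-1]$ and have $\ell_1$-norm at most $3q^{-2}$. Thus $\|(\Sigma^g)^{-1}\|\leq C$ and $\|\Sigma^g\|\leq\tr\Sigma^g\leq Cq/\tau$, which bounds the condition number.

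The diagonal entries of \eqref{eq:prec} are at most $5/2+o(1)$. Its entry $(j,k+1)$ is $\phi_{k+1-j}+\phi_{k+2-j}/2$. This equals $5/4$ for $j=k+1$, equals $\alpha$ for $j=1,2$, and has modulus at most $1/2+o(1)$ otherwise. This proves (A1), (A2) and (IC). Condition (L$'$) holds for the stated $\lambda$ and $a$, and the bound $1-\widehat P\leq2q\,e^{-t^2/2}$ obtained for Proposition~\ref{prop:known} is uniform over $\mathcal M$.

(ii) Draw $g$ from the standard Gaussian law conditioned on $\|g\|_1\leq q$. It suffices to prove that the two resulting laws of $Y$, one for each sign, are at total variation distance $o(1)$.

Observing $Y$ is equivalent to observing its first $k$ columns, which are those of $E$, together with the vector $U\in\rset^{nN}$ with entries $U_{i,t}=\sum_j\phi^0_jY_{i,k+t-j}$ for $i\leq n$, $1\leq t\leq N$. Put
$$
\xi_{i,j}=\sqrt\tau\,(E_{i,j}+E_{i,j+1}/2)\quad(1\leq j<\lfloor k/2\rfloor),\qquad
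\xi_{i,j}=\sqrt\tau\,(E_{i,j}+E_{i,j-1}/2)\quad(k/2<j\leq k).
$$
The autoregressive equations give
\begin{equation}\label{eq:U}
U=\pm a\,c+\zeta-\frac{\delta}{\sqrt\tau}\sum_{l\in\mathcal H}g_ly_l,\qquad(y_l)_{i,t}=\xi_{i,k+t-l}+\alpha\,\xi_{i,t+l}.
\end{equation}
Here $c_{i,t}=\phi^0_{t-1}$, so that $\|c\|_2^2=5n/4$, and $\zeta$ is a standard Gaussian vector independent of $g$ and of the first $k$ columns.

We keep \eqref{eq:U} and make two changes, each of which costs $o(1)$ in total variation. First, we give the rows of the first $k$ columns the covariance $V^0/\tau$ in place of $V^g/\tau$. By \eqref{eq:Vg}, the Kullback--Leibler divergence is at most $Cnkq^{-4}=o(1)$. Second, we remove the conditioning on $\|g\|_1\leq q$, an event whose probability tends to one since $|\mathcal H|\leq q/2$.

Now $g$ is independent of the first $k$ columns. The $\xi_{i,j}$ are backward and forward innovations of AR(1) processes on either side of $\lfloor k/2\rfloor$, so they are independent standard Gaussian variables. Given the first $k$ columns,
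$$
U\sim\mathcal N(\pm ac,\ \Id+q^4G),\qquad G=\sum_{l\in\mathcal H}y_ly_l' .
$$
If $G\succeq\Id$, these two laws are at distance at most $a\|c\|_2/q^2\leq\sqrt{2n}/q=o(1)$. It remains to show that $\PP(G\succeq\Id)\to1$.

Choose in $\mathcal H$ a number $b\geq q/(5N)$ of runs of $N$ consecutive integers, separated by gaps of length $N$. The sums $G_1,\dots,G_b$ of $y_ly_l'$ over these runs involve disjoint sets of variables $\xi_{i,j}$, and so are independent. The matrices $C_{lj}=\PE[y_ly_j']$ satisfy $\|C_{lj}\|\leq2$, $C_{ll}=(1+\alpha^2)\Id$, and $\tr C_{lj}=0$ for $l\neq j$. By Wick's formula,
$$
\PE[y_ly_l'y_jy_j']=C_{ll}C_{jj}+C_{lj}^2+\tr(C_{lj})C_{lj}.
$$
Hence $\|\PE G_i^2\|\leq8N^2+4nN^2\leq12nN^2$, while $N\Id\preceq\PE G_i\preceq2N\Id$.

The matrix Bernstein inequality \citep[Theorem 1.4]{tropp12} states that independent centered symmetric $d\times d$ matrices $Z_i\preceq R\,\Id$ with $\|\sum_i\PE Z_i^2\|\leq\sigma^2$ satisfy
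$$\PP\Big(\lambda_{\max}\Big(\sum_iZ_i\Big)\geq x\Big)\leq d\exp\Big(-\frac{x^2/2}{\sigma^2+Rx/3}\Big).$$
Apply it to $Z_i=\PE G_i-G_i$, with $R=2N$, $\sigma^2=12bnN^2$ and $x=bN/2$. We get $G\succeq(bN/2)\Id\succeq\Id$, except with probability $nN\exp(-b/(100n))$. This tends to zero because $nN\log q=o(q)$.
\end{proof}

\section{Technical lemmas}\label{sec:lemmas}

Spaces of matrices carry the Frobenius inner product, and $\mathbb S_q$ is the space of symmetric $q\times q$ matrices. If $Z_1$ and $Z_2$ are centered random matrices, then
\begin{equation}\label{eq:compare}
\mathrm{Cov}(\vect Z_1)\preceq c\,\mathrm{Cov}(\vect Z_2)\quad\Longrightarrow\quad\PE[Z_1'Z_1]\preceq c\,\PE[Z_2'Z_2],
\end{equation}
because $Z\mapsto\|Zx\|_2^2$ is a nonnegative quadratic form for each $x$. For a linear map $\Lambda:\mathbb S_q\to\mathbb S_d$ with $d\leq q$, put
$$
\Lambda_{ab}=\Lambda\Big(\frac{e_ae_b'+e_be_a'}2\Big),\qquad\boldsymbol\Lambda=\sum_{a,b}e_ae_b'\otimes\Lambda_{ab},\qquad
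\omega(\Lambda)=\max\Big\{1,\ \Big\|\sum_{a,b}\Lambda_{ab}^2\Big\|,\ \|\boldsymbol\Lambda\|\Big\}.
$$
In this section $G$ is a standard Gaussian element of $\mathbb S_q$. Then $\sum_{a,b}\Lambda_{ab}^2=\PE[\Lambda(G)^2]$.

\begin{lemma}\label{lem:conc}
Let $\bar S=\nu^{-1}\sum_{i=1}^\nu g_ig_i'$, where the $g_i$ are independent standard Gaussian vectors of $\rset^q$ and $q\geq2$. Let $L\geq\log(2\nu q)$ and $\omega=\omega(\Lambda)$. Then
$$\PE\|\Lambda(\bar S-\Id)\|\leq C\big(\sqrt{\omega L/\nu}+\omega L^2/\nu\big).$$
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
We use two known inequalities. By \citet[Theorem I]{tropp16}, independent centered symmetric $d\times d$ matrices $Z_i$ satisfy
\begin{equation}\label{eq:tropp}
\PE\Big\|\sum_iZ_i\Big\|\leq C\sqrt{\log(2d)}\,\Big\|\sum_i\PE Z_i^2\Big\|^{1/2}+C\log(2d)\big(\PE\max_i\|Z_i\|^2\big)^{1/2}.
\end{equation}
Let $\|\cdot\|_{(r)}$ be the Schatten norm of even order $r$. By the noncommutative Khintchine inequality \citep{lustpiquard,buchholz}, any rectangular matrix $Z$ with centered jointly Gaussian entries satisfies
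\begin{equation}\label{eq:nck}
\big(\PE\|Z\|_{(r)}^r\big)^{1/r}\leq C\sqrt r\,\max\big\{\|(\PE Z'Z)^{1/2}\|_{(r)},\ \|(\PE ZZ')^{1/2}\|_{(r)}\big\}.
\end{equation}
We iterate \eqref{eq:nck}, an idea due to \citet{haagerup}.

Let $(\tilde g_i)$ be an independent copy of $(g_i)$, and $Z_i=\Lambda(g_ig_i'-\tilde g_i\tilde g_i')$. By Jensen's inequality, $\nu\,\PE\|\Lambda(\bar S-\Id)\|\leq\PE\|\sum_iZ_i\|$. The vectors $x=(g_1+\tilde g_1)/\sqrt2$ and $y=(g_1-\tilde g_1)/\sqrt2$ are independent and standard, and $Z_1=2\sum_{a,b}x_ay_b\Lambda_{ab}$. In particular $\|\PE Z_1^2\|\leq4\omega$.

Let $F$ be the $qd\times d$ matrix obtained by stacking the blocks $\sum_by_b\Lambda_{ab}$, $1\leq a\leq q$. Then
$$\PE[Z_1^2\mid y]=4F'F,\qquad\PE F'F=\sum_{a,b}\Lambda_{ab}^2,\qquad\PE FF'=\boldsymbol\Lambda^2.$$
Applying \eqref{eq:nck} to $Z_1$ given $y$, and then to $F$, yields $(\PE\|Z_1\|^r)^{1/r}\leq Crq^{2/r}\omega$. With $r$ an even integer in $[2L,2L+2]$, we obtain
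$$(\PE\max_i\|Z_i\|^2)^{1/2}\leq Cr(\nu q^2)^{1/r}\omega\leq CL\omega.$$
Inequality \eqref{eq:tropp} now gives the result.
\end{proof}

The logarithmic dependence on the condition number comes from the next lemma.

\begin{lemma}\label{lem:window}
Let $M$ be a positive definite $q\times q$ Toeplitz matrix with condition number $\kappa_M$. Put $U_t=M_m^{-1/2}R_tM^{1/2}$ and $\Lambda_M(S)=(h+1)^{-1}\sum_{t=0}^hU_tSU_t'$. Then
$$\omega(\Lambda_M)\leq C\big(q/h+\log(q\kappa_M)\big).$$
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Note that $U_tU_t'=\Id$. Let $(h+1)\gamma$ be the norm of the Gram matrix with entries $c_{tu}=\tr(U_t'U_u)$. Since $\PE[GAG]=(A'+\tr(A)\Id)/2$ for any $A$,
$$
\PE[\Lambda_M(G)^2]=\frac1{2(h+1)^2}\sum_{t,u}\big\{(U_tU_u')^2+c_{tu}U_tU_u'\big\}.
$$
For a unit vector $x$, $\sum_{t,u}c_{tu}\langle U_t'x,U_u'x\rangle\leq(h+1)^2\gamma$. So $\|\PE[\Lambda_M(G)^2]\|\leq(1+\gamma)/2$. Next, with the orthogonal matrix $\mathbb F=\sum_{a,b}e_ae_b'\otimes e_be_a'$,
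$$
\boldsymbol\Lambda_M=\frac1{2(h+1)}\sum_t\big\{\vect(U_t)\vect(U_t)'+(\Id\otimes U_t)\mathbb F(\Id\otimes U_t')\big\},
$$
whose norm is also at most $(1+\gamma)/2$. It remains to bound $\gamma$.

Let $\chi_q(\theta)=(e^{\mathrm ij\theta})_{0\leq j<q}$. By the Carath\'eodory--Toeplitz theorem, $M=\int\chi_q\chi_q^*\,d\mu$ for a positive measure $\mu$ on the circle, of mass $M_{1,1}\leq\lambda_{\max}(M)$. Put $\beta(\theta)=M_m^{-1/2}\chi_m(\theta)$, so that $\int\beta\beta^*d\mu=\Id$. Since $R_t\chi_q(\theta)=e^{\mathrm it\theta}\chi_m(\theta)$,
\begin{equation}\label{eq:gamma}
(h+1)\gamma=\max_{\|a\|_2=1}\Big\|\sum_ta_tU_t\Big\|_F^2=\max_{\|a\|_2=1}\int|\widehat a|^2\,\|\beta\|_2^2\,d\mu,\qquad\widehat a(\theta)=\sum_{t=0}^ha_te^{\mathrm it\theta}.
\end{equation}

Partition the circle into $h+1$ arcs of equal length, and let $I$ be one of them, with center $\theta_0$. We use the familiar fact that clustered frequencies nearly span a space of small dimension, see for instance \citet{kapralov}. Let $r=\lceil e^2\pi q/h+\log(q\kappa_M)\rceil$. For $j<m$ and $\theta\in I$, the Taylor polynomial of degree $r-1$ of $e^{\mathrm ij\theta}$ at $\theta_0$ has error at most $(\pi q/h)^r/r!\leq e^{-r}$. So, on $I$, the vector $\chi_m(\theta)$ is within $\sqrt q\,e^{-r}$ of a fixed subspace $\mathcal F\subset\mathbb C^m$ of dimension at most $r$. If $P$ is the orthogonal projection onto $M_m^{-1/2}\mathcal F$, then
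\begin{equation}\label{eq:arc}
\int_I\|\beta\|_2^2\,d\mu\leq\int\|P\beta\|_2^2\,d\mu+\frac{M_{1,1}\,q\,e^{-2r}}{\lambda_{\min}(M)}\leq\tr P+1\leq r+1 .
\end{equation}
As in the proof of the large sieve by \citet{gallagher}, the supremum of $|\widehat a|^2$ on an arc is at most its mean plus its total variation on that arc. By the Parseval and Cauchy--Schwarz relations,
\begin{equation}\label{eq:sieve}
\sum_I\sup_I|\widehat a|^2\leq\frac{h+1}{2\pi}\int_0^{2\pi}|\widehat a|^2d\theta+2\int_0^{2\pi}|\widehat a|\,\Big|\frac{d\widehat a}{d\theta}\Big|\,d\theta\leq(1+4\pi)(h+1).
\end{equation}
Together, \eqref{eq:gamma}, \eqref{eq:arc} and \eqref{eq:sieve} give $\gamma\leq(1+4\pi)(r+1)$.
\end{proof}

No block of length $m$ contains both ends of the series. For an autoregressive matrix, the last lemma controls the interaction between the two ends.

\begin{lemma}\label{lem:AR}
Let $M$ be an AR($k$) matrix with $k=q-2h$. Then $R_0'M_m^{-1}R_0+R_h'M_m^{-1}R_h\succeq M^{-1}$. Moreover, a standard Gaussian element $A$ of the space $\{M^{-1/2}TM^{-1/2}:T\text{ symmetric Toeplitz}\}$ satisfies
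$$\|\PE A^2\|\leq C\big(q/h+\log(q\kappa_M)\big).$$
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:AR}]
We keep the notation of Lemma~\ref{lem:window}. The matrix $P_t=U_t'U_t$ is the orthogonal projection onto the span of $M^{1/2}e_{t+1},\dots,M^{1/2}e_{t+m}$. Consider the backward and forward filters
$$
b_a=\sum_{j=0}^k\phi_je_{a+j}\quad(1\leq a\leq h),\qquad f_c=\sum_{j=0}^k\phi_je_{c-j}\quad(m<c\leq q).
$$
An innovation has unit variance and is uncorrelated with the past. So $f_c'Mf_c=1$, and $f_c'Me_t=0$ for $t<c$. By symmetry of the autocovariance, $b_a'Mb_a=1$, and $b_a'Me_t=0$ for $t>a$. Hence the $M^{1/2}b_a$ form an orthonormal basis of $\ker P_h$, and the $M^{1/2}f_c$ form one of $\ker P_0$. Since $a+k\leq m$, we have $\ker P_h\subset\mathrm{Im}\,P_0$. This gives the orthogonal decomposition
\begin{equation}\label{eq:decomp}
\rset^q=\ker P_h\oplus(\mathrm{Im}\,P_0\cap\mathrm{Im}\,P_h)\oplus\ker P_0 .
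\end{equation}
In particular $P_0+P_h\succeq\Id$, which is the first claim.

Write $A=M^{-1/2}TM^{-1/2}$ and split $A$ into nine blocks along \eqref{eq:decomp}. The quantity $\|\PE Z'Z\|^{1/2}=\sup_{\|x\|_2=1}(\PE\|Zx\|_2^2)^{1/2}$ is subadditive in $Z$, and does not increase when $Z$ is multiplied on either side by a deterministic contraction. It therefore suffices to bound it for each block.

Seven of the blocks are blocks of $P_0AP_0$ or of $P_hAP_h$. As $T$ is Toeplitz, $U_tAU_t'=M_m^{-1/2}T_mM_m^{-1/2}$ does not depend on $t$, so that $P_tAP_t=U_t'\Lambda_M(A)U_t$. The covariance of $A$ is at most that of $G$. By \eqref{eq:compare}, $\|\PE[\Lambda_M(A)^2]\|\leq\omega(\Lambda_M)$, and Lemma~\ref{lem:window} bounds these seven blocks.

In the bases above, the two remaining blocks are an $h\times h$ matrix $\Psi$ and its transpose, with entries
$$
b_a'Tf_c=\sum_{i,j}\phi_i\phi_jT_{a+i,c-j}.
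$$
These depend on $c-a$ only. Thus $A\mapsto\Psi$ is a linear map into the space of all $h\times h$ Toeplitz matrices, and it is a contraction because $\|\Psi\|_F\leq\|A\|_F$. The covariance of $\Psi$ is therefore at most the identity of that space. An orthonormal basis of the space is given by the $\Delta_u/\sqrt{h-|u|}$, $|u|<h$, where $\Delta_u$ is the indicator matrix of the $u$th diagonal. By \eqref{eq:compare},
$$
\PE[\Psi'\Psi]\preceq\sum_{|u|<h}\frac{\Delta_u'\Delta_u}{h-|u|}\preceq2(1+\log h)\,\Id .
$$
The same bound holds for $\PE[\Psi\Psi']$, and the second claim follows.
\end{proof}

\end{document}
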